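# Min-Cut Replication by Path Reversal

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hwang and El Gamal showed that, for a given $k$-way partition of a directed graph with no constraints on component size, replication sets of minimum cut size can be found by $k$ maximum flow computations. This paper gives a short proof of their theorem from first principles. As in their flow network, a primary input either cannot be replicated or costs one cut edge per clone. Reversing a path from the inputs to a component lowers the cost of every replication set by exactly one, and when no such path remains some set has cost zero. The argument uses neither flow conservation nor the max-flow min-cut theorem. It establishes the optimality of the particular set returned by the original algorithm, and it also identifies the smallest optimal set.**

## I. Introduction

WHEN a logic network is divided among several chips, a signal needed on one chip can either be brought in through a pin or be recomputed there. Recomputing saves the pin, but creates a demand for the signals that feed the copied gate. The *min-cut replication problem* asks which gates to copy so that as few edges as possible run between chips.

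Hwang and El Gamal [1] solved this problem for a given partition of a directed graph, in the absence of size constraints. Their main theorem [1, Theorem 3.1] states that a certain set, read from the residual graph of a maximum flow, is an optimal set to replicate into one component. Treating each of $k$ components in turn gives an $O(knm\log(n^2/m))$ algorithm for a graph with $n$ vertices and $m$ edges [1, Theorem 4.1 and Corollary 4.1]. Their proof separates the vertices connected to the source from the others, bounds the gain of replication in three lemmas, and invokes the max-flow min-cut theorem.

Later work retained the flow formulation. Yang and Wong [2] found optimal replication sets of minimum size and treated hypergraphs. Liu *et al.* [3] chose a bipartition and its replicated logic together, and Mak and Wong [4] minimized the amount of replication in that setting. The shortest proof we know along these lines identifies the cost of a replication set with the capacity of a cut and then appeals to the max-flow min-cut theorem. It therefore rests on the theory of flows: conservation, the value of a flow across a cut, weak duality, and residual graphs.

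We keep the identification and replace all of that theory by one count: *a path that starts outside a set and ends inside it enters the set once more than it leaves.* Reversing such paths lowers the costs of all replication sets equally, and so does not change which sets are optimal. In the end some set has cost zero, and no separate lower bound is needed. The proof of optimality is one paragraph and cites nothing.

The count itself is well known. It is the unit-capacity form of Ford and Fulkerson's augmentation [5], and it underlies the proof of Menger's theorem by reorientation (see, e.g., [6]). It is also used in the local cut algorithms of Chechik *et al.* [7] and Forster *et al.* [8, Lemma 3.5]. The description of all minimum cuts as closed sets is due to Picard and Queyranne [9], and smallest replication sets were first computed in [2]. Our contribution is the resulting proof of the replication theorem.

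Section II defines the model. Section III proves the theorem for one component, and Section IV passes to $k$ components. Section V concludes.

## II. Preliminaries

Let $G=(V,E)$, with $E\subseteq V\times V$, be a directed graph with $n$ vertices, none isolated, and $m$ edges. Cycles are allowed. A **primary input** is a vertex of in-degree zero. Paths are directed and simple, and may have length zero.

*Definition 2.1:* A **$k$-cut** $\mathcal V=\{V_1,\ldots,V_k\}$ is a partition of $V$ into nonempty **components**. A **cut edge** joins two different components. We write $\mathrm{in}(V_j)$ for the number of cut edges with head in $V_j$, and $|\mathcal V|=\sum_j \mathrm{in}(V_j)$ for the **cut size**.

*Definition 2.2:* In a directed graph $H$, possibly with parallel edges, let $\rho_H(X)$ be the number of edges with tail outside the vertex set $X$ and head in $X$. We call $X$ **closed** in $H$ if $\rho_H(X)=0$.

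Thus a path that ends in a closed set lies entirely in that set, and the intersection of two closed sets is closed.

### A. Replication

*Definition 2.3:* To **replicate** a set $R\subseteq V-V_j$ into $V_j$ is to place a clone of each vertex of $R$ in that component, keeping the originals. The component then holds one copy of each vertex of $V_j\cup R$. For each edge $(u,v)\in E$ with $v\in V_j\cup R$, this copy of $v$ is fed by the local copy of $u$ if $u\in V_j\cup R$, and by a cut edge otherwise.

*Definition 2.4:* Any chosen primary inputs may be declared **fixed**, and a replication set may not contain a fixed input. Every clone of any other primary input receives its signal on one additional incoming edge, which counts as a cut edge. We write $\mathrm{in}(V_j\uplus R)$ for the number of cut edges into the component after $R$ is replicated, and set
$$\mathrm{gain}(R)=\mathrm{in}(V_j)-\mathrm{in}(V_j\uplus R).$$

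In [1], this treatment of primary inputs is expressed by the capacities $\infty$ and $1$ of Definition 3.3, although the charge for a cloned input is not written into the definition of gain. Section III-B shows that the theorem of [1] requires it.

## III. The Min-Cut Replication Problem

**Min-Cut Replication Problem (MCRP):** Given $G$, its fixed inputs, and a $k$-cut, choose sets $V_{ij}\subseteq V_i$, for $i\ne j$, such that replicating every $V_{ij}$ into $V_j$ gives the least possible cut size.

### A. The Bipartition Replication Problem

We first take a bipartition $\{V_1,V_2\}$ and seek a replication set $R\subseteq V_1$ that minimizes $\mathrm{in}(V_2\uplus R)$, or equivalently, that has maximum gain.

*Definition 3.1:* Let $s$ be a new vertex. The graph $H$ on $V\cup\{s\}$ consists of the edges of $G$ with tail in $V_1$, together with an edge $(s,p)$ for each primary input $p\in V_1$ that is not fixed. Let $A$ consist of $s$ and the fixed inputs in $V_1$. A **candidate** is a set $X$ with $V_2\subseteq X\subseteq V-A$.

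The candidates are exactly the sets $V_2\cup R$, where $R$ is a replication set. An edge with tail in $V_2$ enters no candidate, so Definitions 2.3 and 2.4 say that
$$\mathrm{in}(V_2\uplus R)=\rho_H(V_2\cup R). \tag{1}$$
We therefore call a candidate **optimal** if it minimizes $\rho_H$ among all candidates.

*Definition 3.2:* The **path reversal algorithm** starts from $H$. As long as the current graph has a path from $A$ to $V_2$, it chooses any such path and reverses all of its edges. Let $H^*$ be the final graph, and let $X^*$ be the set of vertices that have a path to $V_2$ in $H^*$.

*Theorem 3.1:* The algorithm stops after at most $\mathrm{in}(V_2)$ reversals. A candidate is optimal if and only if it is closed in $H^*$. The set $X^*$ is an optimal candidate and is contained in every other one.

*Proof:* Let $X$ be any candidate. A path from $A$ to $V_2$ starts outside $X$ and ends inside it, so it enters $X$ once more than it leaves. Reversing the path exchanges its entering and leaving edges, and hence lowers $\rho(X)$ by exactly one. Since $V_2$ is a candidate, the algorithm stops after some number $\lambda\le\rho_H(V_2)=\mathrm{in}(V_2)$ of reversals, and
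$$\rho_H(X)=\lambda+\rho_{H^*}(X)\qquad\text{for every candidate } X. \tag{2}$$
The set $X^*$ is closed in $H^*$, and it is a candidate because no path from $A$ to $V_2$ remains. The minimum of (2) is therefore $\lambda$, and it is attained precisely by the candidates closed in $H^*$. Each of these contains every path of $H^*$ that ends in $V_2$, and so contains $X^*$. □

By (1), $X^*-V_2$ is a replication set of maximum gain, and the bipartition problem is solved.

### B. The Max-Flow Replication Algorithm

The algorithm of [1] may return a larger set. We recall it and show that this set is optimal too.

*Definition 3.3:* Let $I\subseteq V_2$ be the set of heads of edges from $V_1$ to $V_2$. The network $G'$ has vertex set $V_1\cup I\cup\{s,t\}$. It contains the edges of $H$, each with capacity one. It also contains edges of infinite capacity from $s$ to each fixed input in $V_1$, and from each vertex of $I$ to $t$.

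Residual capacities are initially the capacities. The **augmenting path method** repeatedly picks an $s$-$t$ path whose least residual capacity $\delta$ is positive. It subtracts $\delta$ from the residual capacity of each edge of the path and adds $\delta$ to that of the reverse edge. When no such path remains, $V_{12}^*$ is the set of vertices of $V_1$ that have a path to $t$ in $G'$ but cannot be reached from $s$ along edges of positive residual capacity.

*Theorem 3.2 ([1, Theorem 3.1]):* For any choice of augmenting paths, $V_{12}^*$ is a replication set of maximum gain.

*Proof:* Read a residual capacity as a number of parallel edges. The infinite edges never disappear, and they serve only to attach $s$ to $A$ and $I$ to $t$. With these end edges removed, an augmenting path is a path from $A$ to $V_2$. It has $\delta=1$, because it crosses from $V_1$ to $V_2$, and $H$ joins a vertex of $V_1$ to a vertex of $V_2$ by at most one edge. The method is thus a run of the path reversal algorithm, and
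$$V_2\cup V_{12}^*=T\cap U,$$
where $T$ is the set of vertices with a path to $V_2$ in $H$, and $U$ is the set of vertices unreachable from $A$ in $H^*$.

The set $U$ is closed in $H^*$. The set $T$ is closed in $H$, and it stays closed, since each reversed path ends in $T$ and hence lies within $T$. So the candidate $T\cap U$ is closed in $H^*$, and it is optimal by Theorem 3.1. □

To see that cloned inputs must be charged for, let $G$ have edges $(a,c)$, $(b,c)$, and $(c,v)$, with $V_2=\{v\}$ and no fixed inputs. After the path $s,a,c,v$ is reversed, all of $V_1$ is reachable from $s$, so $V_{12}^*=\emptyset$ and one cut edge remains. If clones of $a$ and $b$ were free, replicating all of $V_1$ would do better. That variant is also solved by Theorem 3.1, whose proof is unchanged when the edges $(s,p)$ are omitted from $H$.

### C. Running Time

Since $n\le 2m$, the graph $H$ has $O(m)$ vertices and edges, and each reversal costs one breadth-first search. The path reversal algorithm therefore runs in $O(m(1+\mathrm{in}(V_2)))$ time, which is already polynomial.

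To meet the time bound of [1], we choose the paths by a standard rule. We use the following result of Even and Tarjan [10], which takes the place of the flow algorithm cited in [1]: *in a network with $M$ edges, all of capacity one and possibly parallel, Dinic's implementation of the augmenting path method runs to completion in $O(M^{3/2})$ time.*

*Corollary 3.1:* A replication set of maximum gain can be found in $O(m^{3/2})$ time.

*Proof:* In $H$, merge $A$ into one source and $V_2$ into one sink, give every edge capacity one, and apply Dinic's algorithm. Each augmentation reverses a path from $A$ to $V_2$, and at the end no such path remains. This is a run of the path reversal algorithm, and one further search finds $X^*$. □

## IV. The Min-Cut Replication Algorithm

Given a $k$-cut, apply Section III to each bipartition $\{V-V_j,\,V_j\}$. Let $R_j^*\subseteq V-V_j$ be the set obtained for replication into $V_j$, from either Theorem 3.1 or Theorem 3.2.

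*Theorem 4.1 ([1, Theorem 4.1]):* The sets $V_{ij}^*=V_i\cap R_j^*$, for $i\neq j$, solve the MCRP.

*Proof:* Choosing the sets $V_{ij}$ is the same as choosing their unions $R_j=\bigcup_{i\ne j}V_{ij}$. Counting each cut edge at its head, the cut size after replication is
$$\sum_{j=1}^k \mathrm{in}(V_j\uplus R_j).$$
By Definitions 2.3 and 2.4, the $j$th term depends only on $R_j$, and $R_j^*$ minimizes it. □

*Corollary 4.1:* The MCRP can be solved in $O(km^{3/2})$ time, and hence within the bound $O(knm\log(n^2/m))$ of [1].

*Proof:* Apply Corollary 3.1 $k$ times. Splitting each $R_j^*$ among the components takes $O(n)$ time. Finally, $m^{3/2}\le nm$ because $m\le n^2$. □

With arbitrary paths in place of Dinic's rule, the total time is $O(m(k+|\mathcal V|))$, a bound that relies on no cited result.

## V. Conclusion

For a given partition of a directed graph without size constraints, the replication theorem of Hwang and El Gamal follows from the identity (2). Path reversal shifts all costs by the same amount, and it leaves a graph in which the optimal sets are those that no edge enters. Both the set returned in [1] and the smallest optimal set are of this kind. We have not treated hypergraphs, for which see [1], [2], or replication under size constraints, whose weighted form is $\mathcal{NP}$-hard [1].
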